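# Leader Turnover and Sample Size Lower Bounds for an Adaptive Sampling Rule in Ranking-and-Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*— The known variance adaptive sampling (KVAS) procedure of Wu, Liu and Luo oversamples the apparently best surviving system according to a square-root relation. With 10 or 25 systems it saves about 20% over Hong's procedure KVP. We show that this comparison reverses as the number of systems $k$ grows. We fix the confidence level and the indifference zone, and consider independent normal systems with bounded means and with variances bounded above and away from zero. KVP then always stops within $O(k\log k)$ observations. (1) If the square-root relation sums over all systems, as printed, KVAS has expected sample size $\exp(k^{1-o(1)})$ in every such configuration. (2) If it sums only over survivors, the expected sample size in the common-variance slippage configuration is $k^{3/2+o(1)}$. (3) In the slippage configuration, the same lower bounds hold for every rule that uses this elimination boundary and maintains the corresponding relation up to a factor $k^{o(1)}$.**

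## I. INTRODUCTION

A ranking and selection (*R&S*) procedure uses simulation to find the system with the largest mean among $k$ systems. In the indifference-zone formulation of [1], it should succeed with probability $1-\alpha$ whenever the best mean exceeds the others by at least $\delta$. Fully sequential procedures do this by eliminating a system when a pairwise statistic leaves a triangular region (see [13], [5], [10]).

Once the region is chosen, the sampling rule determines the cost. The procedure KVP of [7] keeps the sample sizes $n_i$ proportional to the standard deviations $\sigma_i$. Wu, Liu and Luo [16] also use the sample means. Their procedure KVAS aims to give the apparently best system $b$ a sample size satisfying

$$\frac{n_b}{\sigma_b}=\Big(\sum_{j\ne b}\frac{n_j^2}{\sigma_j^2}\Big)^{1/2}.$$

This square-root relation extends the $\sqrt{k-1}$ ratio of [9]. It is also the balance equation of optimal computing budget allocation (OCBA) and related methods [2], [6], [3]. Later, [4] modified Paulson's bound to obtain finite-sample validity under adaptive rules.

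Several limitations of these methods are known. For large $k$, classical fully sequential procedures need order $k\log k$ observations, although order $k$ is attainable [17]. A $k\log k$ lower bound also holds for a broad class of fixed-budget procedures that includes OCBA [8]. For fixed $k$, tracking an optimal allocation can destroy the exponential decay of the error probability [15], [12]. To our knowledge, no lower bound beyond order $k\log k$ has been given for an elimination procedure that uses the square-root relation.

Our starting point is that the relation is derived as if only one system will be oversampled. In fact: 1. a lightly sampled system can eliminate a heavily sampled leader; 2. this can happen $k^{1-o(1)}$ times in one run; 3. the rule pays again for each new leader. If former leaders stay in the sum, these costs compound.

Our contributions, for independent normal systems with means and variances in fixed ranges, are:

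1. a lower bound for each configuration, covering both forms of the sum (Theorem 1);
2. an $\exp(k^{1-o(1)})$ lower bound on the expected sample size with the printed sum, uniform over configurations (Theorem 2);
3. a dichotomy in the common-variance slippage configuration, where one event of explicit probability separates very expensive runs from runs that, with high confidence, are first-order optimal for this boundary (Theorem 3);
4. the same slippage lower bounds for every rule that approximately maintains the relation (Theorem 4).

Proposition 1 shows that the exponents of $k$ are sharp for KVAS. The use of the minimum running mean of the best system in Theorem 3(b) is borrowed from the analysis of greedy procedures in [11]. We neither use nor examine the validity theorems of [16].

Section II states the procedure. Section III constructs the sample paths that remove leaders. Section IV proves the bounds. Section V evaluates the limiting probabilities, and Section VI concludes.

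## II. PROCEDURE

Fix $\alpha\in(0,1)$, $0<\delta\le D$ and $0<v\le V$. The observations $X_{il}\sim N(\mu_i,\sigma_i^2)$ are mutually independent. Throughout the paper,

$$\mu_i\in[0,D],\qquad \sigma_i^2\in[v,V].$$

Limits are taken as $k\to\infty$, and inequalities are asserted for sufficiently large $k$. The letters $c,C$ denote positive constants that depend only on fixed parameters. The *slippage configuration* has $\mu_1=\delta$ and $\mu_2=\dots=\mu_k=0$.

Let $\bar X_i(n)$ be the mean of the first $n$ observations of system $i$. Let $n_i$ be its current sample size, and write $\bar X_i=\bar X_i(n_i)$. We ignore the null event that two sample means coincide. Put

$$a=-\frac1\delta\log\big[2-2(1-\alpha)^{1/(k-1)}\big]=\frac{\log k}{\delta}+O(1),\qquad \lambda=\frac\delta2,\qquad u_i=\frac{a\sigma_i^2}{n_i}.$$

PROCEDURE 1 (TRIANGULAR ELIMINATION, AS IN [16])

**Step 1.** *Setup.* Take one observation from each system, and let $I=\{1,\dots,k\}$.

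**Step 2.** *Comparison.* Take one observation from the system in $I$ chosen by the sampling rule. Then simultaneously remove every $i\in I$ that is *eliminated* by some other $l\in I$, meaning that

$$\bar X_l-\bar X_i\ge\max\{0,\;u_l+u_i-\lambda\}.\tag{II.1}$$

**Step 3.** *Stopping Rule.* If one system remains, select it. Otherwise repeat Step 2.

Condition (II.1) is the condition $Z_{li}\ge\max\{0,a-\delta t_{li}/2\}$ of [16], divided by $t_{li}=(\sigma_l^2/n_l+\sigma_i^2/n_i)^{-1}$. The display in [16] has "$\forall l$", but its validity proof uses the usual "for some $l$", as we do.

Let $N$ be the total sample size, with $N=\infty$ if the procedure never stops. We use two facts repeatedly.

**(F1)** If a comparison removes $i$, then some system with a larger sample mean both survives that comparison and eliminates a system in it. To see this, follow the chain of eliminators upward from $i$.

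**(F2)** Two systems with $u_l+u_i\le\lambda$ cannot both survive a comparison.

KVP keeps $n_i/\sigma_i$ nearly equal among survivors, so (F2) gives $N\le Ck\log k$ on every run of KVP.

### A. Sampling Rule

*1) The KVAS rule:* Let the *leader* $b$ and the runner-up $s$ be the survivors with the largest and second largest sample means. Define

$$R=\sigma_b\Big(\sum_{j\in J\setminus\{b\}}\frac{n_j^2}{\sigma_j^2}\Big)^{1/2},\qquad n_b'=\lceil R\rceil,\qquad n_i'=\Big\lceil\frac{\sigma_i^2}{\sigma_s^2/n_s+(\bar X_s-\bar X_i)/a}\Big\rceil\quad(i\ne b).$$

In particular $n_s'=n_s$. The rule samples the survivor with the smallest *ratio* $n_i/n_i'$, and ties go to the smaller variance. Remaining ties are unspecified in [16], and we break them uniformly at random.

The printed formula has $J=\{1,\dots,k\}$. We call this *type A*. One could instead sum over the survivors, $J=I$, which we call *type S*. We treat both. For either type and $i\ne b$,

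$$n_i'\le\Big\lceil\frac{Vn_s}{v}\Big\rceil,\qquad n_i'\le\Big\lceil\frac{aV}{\bar X_s-\bar X_i}\Big\rceil,\qquad R\ge\sqrt{\frac vV(|J|-1)},\tag{II.2}$$

where the second bound is void for $i=s$.

*2) Balanced rules:* A sampling rule of type A or S is *balanced* if there is a sequence $\gamma=\gamma_k\in(0,1]$ with $\gamma=k^{-o(1)}$ such that a non-leader is sampled only when

$$n_b\ge\gamma R.\tag{II.3}$$

The rule may otherwise be any randomized function of the past observations. For example, a rule that samples the leader whenever $n_b<R$, as in [3], is balanced with $\gamma=1$. We do not assume that KVAS is balanced. We verify (II.3) for it at the steps where it is needed.

## III. CONSTRUCTION OF LEADER TURNOVER

In this section we identify systems that force the current leader to be eliminated. We first record some concentration facts. Let $G$ be the event that

$$|\bar X_i(n)-\mu_i|\le\sqrt{7V\log(kn)/n}\qquad\text{for all }i\text{ and }n.$$

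*Lemma 1:* We have $\Pr(G^c)\le Ck^{-2}$. This remains true conditional on a fixed number of initial observations of any set of systems lying in a fixed bounded interval. On $G$:

(a) If $n\ge k^{1/4}$, then $|\bar X_i(n)-\mu_i|+a\sigma_i^2/n\le k^{-1/9}$.

(b) For each $x>0$ there is $C_x$ such that $|\bar X_i(n)-\mu_i|<x$ whenever $n\ge C_x\log k$.

(c) There are constants $c_0>0$ and $M>1$ such that both systems in any elimination have at least $c_0\log k$ observations, and $\bar X_i(n)\ge1-M$ whenever $n\ge c_0\log k$.

*Proof:* A sum of at most $n$ centered observations exceeds $\sqrt{6Vn\log(kn)}$ in absolute value with probability at most $2(kn)^{-3}$. Sum over $i$ and $n$. Replacing 6 by 7 absorbs the conditioned observations.

Parts (a) and (b) follow because $\log(kn)/n$ decreases in $n$. For (c), let $n$ be the smaller sample size in (II.1). Then

$$av/n\le\lambda+D+2\sqrt{7V\log(kn)/n}.$$

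If $n\le c_0\log k$, this gives $av\le[(\lambda+D)c_0+2\sqrt{14Vc_0}]\log k$, which is false for small $c_0$. Finally, take $M=1+\sqrt{14V/c_0}$. ■

Let $m_i=\lceil a\sigma_i^2/\lambda\rceil+1$, which has order $\log k$. Call system $i$ a *$\theta$-challenger* if

$$\bar X_i(n)\ge\theta+1/n\qquad\text{for }2\le n\le m_i.$$

This condition allows the first observation to be low.

*Lemma 2:* For $\mu_i\le\theta\le D$ and $x$ in a fixed bounded interval,

$$\Pr\{i\text{ is a }\theta\text{-challenger}\mid X_{i1}=x\}\ge c(\log k)^{-3/2}e^{-a(\theta-\mu_i)^2/\delta}.$$

*Proof:* With probability at least $c$, we have $x+X_{i2}\ge2\theta+1$. It then suffices that the next $m=m_i-2$ terms $X_{il}-\theta$ have nonnegative partial sums.

Their total is positive with probability $\Phi(-z)\ge ce^{-z^2/2}/(1+z)$, where $z=(\theta-\mu_i)\sqrt m/\sigma_i$. Here $z^2/2\le a(\theta-\mu_i)^2/\delta$. When the total is positive, some cyclic shift of the terms has nonnegative partial sums. By exchangeability, the required event has probability at least $\Phi(-z)/m$. ■

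We say that a system *wakes* when it receives its second observation. Quantities at a waking are evaluated just before that observation.

*Lemma 3:* Let $\gamma=k^{-o(1)}\le1$ and $j_0\ge k^{3/5}$. On $G$, suppose that a $\theta$-challenger wakes as a non-leader while

$$|J|\ge j_0,\qquad n_b\ge\gamma R,\qquad\mu_b\le\theta.$$

Then $b$ is never the leader again. If this happens at $T\ge1$ wakings, then $N\ge c\gamma T\sqrt{j_0}$. For type A we also have $\log N\ge(T-1)\gamma^2/4$.

*Proof:* Let $i$ be the challenger. By (II.2), $n_b\ge c\gamma\sqrt{j_0}\ge k^{1/4}$. After $i$ wakes, and while it survives with $n_i\le m_i$, Lemma 1(a) gives

$$\bar X_b\le\theta+k^{-1/9}<\bar X_i,\qquad u_b\le\min\{u_i,\lambda/m_i\}.$$

So $b$ does not lead during this period. Any system that eliminates $i$ during the period also eliminates $b$, by (II.1). If instead $n_i$ reaches $m_i$, then $u_i\le\lambda-\lambda/m_i$, and $i$ eliminates $b$. Thus $b$ is gone by the end of the period.

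The leaders at the $T$ wakings are therefore distinct, which gives the first bound.

Let $y_r$ be the value of $n_b/\sigma_b$ at the $r$th of these wakings. For type A, all earlier leaders remain in $J$, so

$$y_r^2\ge\gamma^2(y_1^2+\dots+y_{r-1}^2).$$

Hence $\sum_{r\le T}y_r^2\ge y_1^2(1+\gamma^2)^{T-1}$. Since $\sqrt v\,y_1\ge1$, we obtain $N\ge\sqrt v\sum_ry_r\ge(1+\gamma^2)^{(T-1)/2}$. Now use $\log(1+\gamma^2)\ge\gamma^2/2$. ■

The next lemma shows that a rule cannot postpone the challengers, since it cannot recognize them before they wake.

*Lemma 4:* Condition on all first observations, and let $\mathcal D$ be a set of systems determined by them. Suppose that each system in $\mathcal D$ has some property of its own observation sequence with conditional probability at least $p$. Mark some wakings of systems in $\mathcal D$, using only the run up to each waking. The probability that there are at least $t$ marked wakings, and that at most $x$ of the first $t$ involve a system with the property, is at most $\Pr\{\mathrm{Bin}(t,p)\le x\}$.

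*Proof:* First reveal the randomization of the rule and all observations of systems outside $\mathcal D$. Then reveal the entire sequence of each system in $\mathcal D$ when it wakes. The information revealed before a waking determines which system wakes and whether the waking is marked. It leaves the distribution of that system's later observations unchanged. So each marked waking has the property with conditional probability at least $p$, and binomial domination follows. ■

## IV. SAMPLE SIZE BOUNDS

We need one known fact about running means.

*Lemma 5:* ([14]; see also [11, Lemma 2]) For $x>0$,

$$\Pr\{\bar X_i(n)>\mu_i-x\sigma_i\text{ for all }n\ge1\}=q(x):=\exp\Big(-\sum_{n\ge1}\frac{\Phi(-x\sqrt n)}{n}\Big)>0.$$

We begin with upper bounds, which also show that KVAS stops.

*Proposition 1:* On every run of KVAS, $N\le C2^{k/2}\sqrt k\log k$ for type A, and $N\le Ck^{3/2}\log k$ for type S. Moreover, there is $L=O(\log k)$ such that a system with at least $L$ observations is sampled only when it is the leader and $n_b\le R+1$.

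*Proof:* Call a system large if $u_i\le\lambda/2$. By (F2), at most one survivor is large. The other survivors have at most $C\log k$ observations each. Since $s$ has ratio 1, the sampled system has ratio at most 1.

Suppose that a large non-leader $i$ is sampled. If $i\ne s$, then $n_i\le n_i'\le C\log k$ by (II.2). If $i=s$, then the leader has ratio at least 1, so $n_s\sigma_b/\sigma_s\le R\le n_b\le C\log k$. This proves the last assertion. We choose $L$ so that a system with $L$ observations is large.

For type S, a large leader has $R\le C\sqrt k\log k$. Thus no system receives more than $C\sqrt k\log k$ observations.

For type A, list the systems whose sample sizes exceed $L$, in the order in which they pass $L$. Each is eliminated before the next passes $L$. Let $y_r$ be the final value of $n_i/\sigma_i$ for the $r$th of them, and put $Q_r=kL^2/v+\sum_{j\le r}y_j^2$. Then $y_r\le\sqrt{Q_{r-1}}+2/\sqrt v$, and so

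$$\sqrt{Q_r}\le\sqrt{2Q_{r-1}}+2/\sqrt v.$$

It follows that $y_r\le C2^{r/2}\sqrt k\log k$. Sum over $r\le k$ and add $kL$. ■

### A. General Configuration

For a proper subset $H$ of the systems, define

$$\theta=\max_{i\notin H}\mu_i,\qquad\Lambda(H)=\sum_{i\notin H}e^{-a(\theta-\mu_i)^2/\delta}.$$

Up to constant factors, $\Lambda(H)$ equals $\sum_{i\notin H}k^{-(\theta-\mu_i)^2/\delta^2}$. It measures the supply of challengers when the systems in $H$ are hidden by unlucky initial observations.

*Theorem 1:* There is $c>0$ with the following property. For every fixed $\varepsilon>0$, with probability at least $(1-o(1))c^{|H|}$, KVAS satisfies

$$\log N\ge k^{-\varepsilon}\Lambda(H)\quad\text{(type A)},\qquad N\ge k^{-\varepsilon}\Lambda(H)^{3/2}\quad\text{(type S)}.$$

The $o(1)$ term is uniform over $H$ and over all configurations with $\mu_i\in[0,D]$ and $\sigma_i^2\in[v,V]$. For $H=\emptyset$, the same holds for every balanced rule.

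*Proof:* Write $\Lambda=\Lambda(H)$. Since $N\ge k$, we may assume $\Lambda\ge k^\varepsilon$ for type A and $\Lambda\ge k^{2/3}$ for type S.

Let $r_0=\lceil V/v\rceil+1$. Condition on the first $r_0$ observations of every system in $H$ lying in $[-M-3,-M-2]$. This event has probability at least $c^{|H|}$. Call $i\notin H$ a *sleeper* if $X_{i1}\in[-M-1,-M]$. With conditional probability $1-o(1)$, the following three events hold.

- The event $G$ occurs, by Lemma 1.
- Some system has $\bar X_i(n)>-M$ for all $n$. This follows from Lemma 5, because at least $\Lambda$ systems lie outside $H$.
- The number $T$ of sleepers that are $\theta$-challengers is at least $c(\log k)^{-3/2}\Lambda$. This follows from Lemma 2, independence and Chebyshev's inequality.

We work on these events and may assume $N<\infty$.

*Every sleeper wakes as a non-leader.* Before the first elimination, some survivor has sample mean above $-M$, by the second event. Afterwards, (F1) shows that some survivor has been an eliminator. Its sample mean is at least $1-M$, by Lemma 1(c). So a sleeper cannot lead before it wakes. It cannot be eliminated before it wakes either, by Lemma 1(c). Since the procedure stops, the sleeper must wake.

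*Condition (II.3) holds when a sleeper $i$ wakes.* For a balanced rule this is the definition. For KVAS, either $n_s<c_0\log k$ or $\bar X_s-\bar X_i\ge1$. In both cases (II.2) gives $n_i'\le C\log k$. Since $i$ has the smallest ratio, $n_b/n_b'\ge1/n_i'$. Thus (II.3) holds with $\gamma=1/(C\log k)$.

*The leader at such a waking is not in $H$.* Only KVAS needs to be considered. Suppose that a sleeper $i$ has not yet woken, and that a survivor $h\in H$ has $n_h\le r_0$. Then $\bar X_h<\bar X_i$. Hence $h$ is not the leader, and $n_h'\le\lceil V/v\rceil n_i'$. If $n_h=r_0$, then the ratio of $h$ strictly exceeds that of $i$, so $h$ is not sampled. By induction, $h$ keeps at most $r_0$ observations, and does not lead, until all sleepers have woken.

We can now apply Lemma 3. For type A, use all $T$ challengers to get $\log N\ge(T-1)\gamma^2/4$. For type S, use the first $\lfloor T/2\rfloor$ of them to wake. The remaining challengers ensure that $|J|\ge T/2\ge k^{3/5}$ at those wakings, so $N\ge c\gamma T^{3/2}$. Both claims follow. ■

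*Remark 1:* Suppose that $k^{1-o(1)}$ means lie within $o(1)$ of the largest, as when the means are equal or equally spaced in $[0,D]$. Then $\Lambda(\emptyset)=k^{1-o(1)}$. With probability tending to one, KVAS uses $\exp(k^{1-o(1)})$ observations for type A and $k^{3/2+o(1)}$ for type S.

For type A, no configuration in our range avoids the large expected cost.

*Theorem 2:* For every $\varepsilon>0$ and all sufficiently large $k$, KVAS of type A satisfies

$$\mathrm E[N]\ge\exp(k^{1-\varepsilon})$$

in every configuration with $\mu_i\in[0,D]$ and $\sigma_i^2\in[v,V]$.

*Proof:* We find a set $H$ that is much smaller than $\Lambda(H)$. Assume $\varepsilon<1$, and choose an integer $w$ with $D^2/(\delta w)^2<\varepsilon/(4w)$. Partition $[0,D]$ into $w$ intervals of equal length. Let $F_j$ count the means in the top $j$ intervals, so that $F_0=0$ and $F_w=k$.

Let $j$ be the smallest index with $F_j\ge k^{1-\varepsilon+\varepsilon j/w}$. Then $j\ge1$ and $F_{j-1}\le k^{-\varepsilon/w}F_j$. Let $H$ consist of the systems in the top $j-1$ intervals. The $j$th interval contains $\theta$, so

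$$\Lambda(H)\ge(F_j-F_{j-1})e^{-aD^2/(\delta w^2)}\ge F_jk^{-\varepsilon/(4w)}.$$

Theorem 1, applied with $\varepsilon/(4w)$, gives

$$\log\mathrm E[N]\ge F_jk^{-\varepsilon/(2w)}-CF_jk^{-\varepsilon/w}-1\ge k^{1-\varepsilon}.\qquad■$$

### B. Slippage Configuration

The next theorem shows that the expensive runs need not be rare.

*Theorem 3:* Consider the slippage configuration with a fixed common variance $\sigma^2$. Let

$$B=\{\bar X_1(n)<0\text{ for some }n\},\qquad N_*=\frac{2\sigma^2}{3\delta^2}\,k\log k,$$

so that $\Pr(B)=1-q(\delta/\sigma)$. Fix $\varepsilon>0$.

(a) Conditional on $B$, with probability tending to one, KVAS has $\log N\ge k^{1-\varepsilon}$ for type A and $N\ge k^{3/2-\varepsilon}$ for type S.

(b) Conditional on $B^c$, with probability at least $1-\alpha-o(1)$, KVAS of either type selects system 1 and has $N\le(1+\varepsilon)N_*$.

(c) Under any sampling rule, Procedure 1 has $N\ge(1-\varepsilon)N_*$ with probability tending to one.

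*Proof of (a):* Fix $\eta\in(0,1/2)$. Let $\nu$ be the first $n$ with $\bar X_1(n)<-2\eta$, and put $B_\eta=\{\nu\le1/\eta\}$. These events increase to $B$ as $\eta\downarrow0$. We work on $B_\eta\cap G$.

Now take the sleepers to be

$$\mathcal D=\{i\ge2:X_{i1}\in[-2\eta,-\eta]\}.$$

With probability tending to one, $|\mathcal D|\ge ck$. Every system takes part in an elimination, so by Lemma 1(c) every sleeper survives until it wakes. Consider the first $K=\lfloor\eta|\mathcal D|\rfloor$ wakings of sleepers.

*System 1 stays hidden.* Suppose that $n_1=\nu$ and that fewer than $K$ sleepers have woken. At least $|\mathcal D|-K$ sleepers are non-leaders with one observation. Each has a larger sample mean than system 1, and hence a ratio no larger than that of system 1.

Since ties are broken uniformly, the probability of sampling system 1 at this step is at most $1/(|\mathcal D|-K)$ times the probability of waking a sleeper. Condition on all observation sequences and sum over the steps. The probability that $n_1$ exceeds $\nu$ before the $K$th waking is at most $K/(|\mathcal D|-K)\le2\eta$.

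*Few sleepers wake as the leader.* Define

$$Y=\#\{(j,n):n\ge c_0\log k,\ \bar X_j(n)\le-\eta\}.$$

Then

$$\mathrm E[Y]\le k\sum_{n\ge c_0\log k}e^{-n\eta^2/(2\sigma^2)}=o(k).\tag{IV.1}$$

Call a sleeper *steady* if $\bar X_i(n)>-\eta$ for all $n\ge2$. Given its first observation, this has probability at least $p=q(\eta/\sigma)/2$. Indeed, we may require $X_{i2}>0$ and apply Lemma 5 to the later observations.

Just after a steady sleeper receives its second observation, there is a survivor with sample mean above $-\eta$ that is either this sleeper or has at least $c_0\log k$ observations. By (F1) and Lemma 1(c), comparisons preserve the existence of such a survivor. But no such survivor exists when a sleeper next wakes as the leader. In between, some observation must therefore have produced a pair counted by $Y$.

It follows that at most $Y+1$ steady sleepers wake as the leader. On the other hand, suppose that $K/2$ or more sleepers wake as the leader. By Lemma 4, outside an event of probability $o(1)$, at least $pK/4$ of them are steady. By (IV.1), this has probability $o(1)$.

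*The other wakings force turnover.* Outside an event of probability $o(1)$, at least $K/2$ of the first $K$ wakings thus involve non-leaders. By Lemmas 2 and 4, outside another such event, at least $ck(\log k)^{-3/2}$ of these systems are $0$-challengers.

At each such waking, $|J|\ge|\mathcal D|-K\ge ck$. Also, either $n_s<C_{\eta/2}\log k$ or $\bar X_s-\bar X_i\ge\eta/2$. So (II.2) gives $n_i'\le C\log k$, and hence $n_b\ge R/(C\log k)>1/\eta$. If system 1 has stayed hidden, this implies $b\ne1$, so $\mu_b=0$.

Lemma 3 now gives the claimed bounds. They fail on $B$ with probability at most $\Pr(B\setminus B_\eta)+2\eta+o(1)$. Let $\eta\downarrow0$.

*Proof of (b):* Almost surely, $\bar X_1(n)$ tends to $\delta$ and is sometimes below $\delta$. It therefore attains its minimum at a finite index $\nu$. On $B^c$ this minimum is positive.

It suffices to work on the event that the minimum is at least $\eta$ and $\nu\le1/\eta$, and then let $\eta\downarrow0$. We may also assume that $G$ holds and that at least $k/3$ first observations are negative.

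*The initial phase is greedy.* While system 1 survives, the leader has sample mean at least $\eta$. By Lemma 1(b) and Proposition 1, every inferior system then has at most $C\log k$ observations.

With a common variance, $n_i'\le n_s$ for $i\ne b$. A non-leader can therefore be sampled only if

$$n_bn_s\ge R\ge\sqrt{|J|-1}.$$

As long as system 1 survives and only leaders are sampled, the systems with a negative first observation are neither sampled nor eliminated. Thus $|J|\ge k/3$. Consequently, only leaders are sampled while system 1 survives with $n_1<k^{1/4}$, and the procedure cannot stop during that time.

System 1 cannot be eliminated while $n_1\le\nu$, by Lemma 1(c). When it receives observation $\nu+1$, it leads with its smallest possible sample mean. So it continues to lead until $n_1\ge k^{1/4}$. From then on,

$$|\bar X_1-\delta|+u_1\le\xi:=k^{-1/9}.$$

*The probability of a later error.* Let $m$ be the common value of the $m_i$. By (F2), an inferior system with $m$ or more observations can no longer survive together with system 1. So, by (II.1), system $i$ can eliminate system 1 only if

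$$\bar X_i(n)\ge\lambda'+a\sigma^2/n\quad\text{for some }n\le m,\qquad\lambda'=\lambda-\xi.\tag{IV.2}$$

Embed $n\bar X_i(n)/\sigma^2$ in a standard Brownian motion at time $n/\sigma^2$, and put $\tau=m/\sigma^2=a/\lambda+O(1)$. The formula for crossing a line before time $\tau$ bounds the probability of (IV.2) by

$$\Phi\Big(-\frac{a+\lambda'\tau}{\sqrt\tau}\Big)+e^{-2a\lambda'}\Phi\Big(\frac{\lambda'\tau-a}{\sqrt\tau}\Big)=\Big(\frac12+o(1)\Big)e^{-a\delta}.$$

Here the first term is $O(e^{-a\delta}/\sqrt a)$, because $(a+\lambda'\tau)^2/(2\tau)\ge2a\lambda'$.

The events (IV.2) are independent of each other and of system 1. Since $e^{-a\delta}/2=1-(1-\alpha)^{1/(k-1)}$, the probability that none occurs is at least $1-\alpha-o(1)$.

*The sample size.* Suppose that none occurs, and that an inferior system $i$ is sampled when $n_i\ge(1+\varepsilon/2)a\sigma^2/(3\lambda)$. If this happens in the initial phase, then $\bar X_i\ge\eta$. If it happens later, then system 1 has not eliminated $i$, so

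$$\bar X_i>\min\Big\{\delta,\;3\lambda-\frac{3\lambda}{1+\varepsilon/2}\Big\}-\xi.$$

In either case $\bar X_i$ exceeds a positive constant $\eta'$. The expected number of pairs $(i,n)$ with $i\ge2$ and $\bar X_i(n)>\eta'$ is $O(k)$. Also, $n_1\le C\sqrt k\log k$ by Proposition 1. Since $ka\sigma^2/(3\lambda)\sim N_*$, Markov's inequality completes the proof.

*Proof of (c):* For $x>0$, the exponential martingale inequality gives

$$\Pr\{\bar X_l(n)-a\sigma^2/n\ge\mu_l+x\text{ for some }n\}\le e^{-2ax}.$$

Take $x=\eta$ for $l=1$, and $x=\delta$ for $l\ge2$. With probability tending to one, $\bar X_l-u_l\le\delta+\eta$ for all systems at all times. By (II.1), a system $i$ then has $u_i\le3\lambda+\eta-\bar X_i$ when it is eliminated.

By Lemma 1(c), all but at most $Y$ systems have $\bar X_i>-\eta$ at elimination. Therefore

$$N\ge(k-1-Y)\frac{a\sigma^2}{3\lambda+2\eta}.$$

Use (IV.1) and choose $\eta$ small. ■

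Finally, the expected cost cannot be avoided by changing how the non-leaders are chosen.

*Theorem 4:* Consider the slippage configuration with variances in $[v,V]$, any balanced rule, and a fixed $\varepsilon>0$. With probability at least $c(\log k)^{-3/2}$, we have $\log N\ge k^{1-\varepsilon}$ for type A and $N\ge k^{3/2-\varepsilon}$ for type S. Consequently, $\mathrm E[N]\ge\exp(k^{1-o(1)})$ and $\mathrm E[N]\ge k^{3/2-o(1)}$, respectively.

*Proof:* Take as sleepers the systems $i\ge2$ with $X_{i1}\in[-M-1,-M]$. Let $t=\lfloor c_1k\rfloor$ for a small constant $c_1>0$. Outside an event of probability $O(k^{-2})$, the event $G$ holds, there are at least $4t$ sleepers, and some system has $\bar X_i(n)>-M$ for all $n$.

If $N=\infty$, the bounds hold. Otherwise every sleeper wakes as a non-leader, as in the proof of Theorem 1. At each of the first $2t$ such wakings, $|J|\ge2t$ and (II.3) holds.

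Among these wakings, mark those at which system 1 leads. By Lemma 3, no marked waking follows a marked waking of a $\delta$-challenger. By Lemma 2, each sleeper is a $\delta$-challenger with conditional probability at least $p=c(\log k)^{-3/2}/k$. By Lemma 4, the probability of more than $t$ marked wakings, on the events above, is at most

$$(1-p)^t\le1-c(\log k)^{-3/2}.$$

If there are at most $t$ marked wakings, then at least $t$ of the first $2t$ wakings have an inferior leader. By Lemmas 2 and 4 and a Chernoff bound, at least $ck(\log k)^{-3/2}$ of these involve $0$-challengers, except with probability $O(k^{-2})$. Apply Lemma 3 with $\theta=0$ and $j_0=2t$. ■

*Remark 2:* A simple safeguard removes the blow-up. For a common variance, let $\bar n=\lceil4a\sigma^2/\delta\rceil$. Once $k\bar n$ observations have been used, switch permanently to sampling a survivor with the fewest observations. Then (F2) gives $N\le2k\bar n$ on every run. The runs in Theorem 3(b) are unchanged for small $\varepsilon$, because $k\bar n\sim6N_*$. By Theorem 4, any rule with such a bound must give up balance on some runs.

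## V. NUMERICAL RESULTS

Table I evaluates the series in Lemma 5 for the two common-variance slippage experiments of [16], which use $\delta=1/4$.

TABLE I
LIMITING PROBABILITIES IN THEOREM 3.

| $\sigma^2$ | $\Pr(B)$, case (a) | $\Pr(B^c)$, case (b) |
|---|---|---|
| 1 | 0.69 | 0.31 |
| 10 | 0.89 | 0.11 |

In both settings $\Pr(B)>1/2$, so the lower bounds of Theorem 3(a) also apply to the median sample size. These probabilities do not depend on $\alpha$.

The entries are evaluations of a formula, not simulation results. Our bounds are asymptotic and their constants are not optimized. They do not contradict the savings reported in [16] for $k=10$ and $k=25$.

## VI. CONCLUSION

The advantage of KVAS over KVP does not extend to many systems. The square-root relation allocates heavily to one leader, while the triangular boundary allows that leader to be replaced $k^{1-o(1)}$ times. With the printed sum, the expected cost is $\exp(k^{1-o(1)})$ for every configuration in our range. With the sum over survivors, it is $k^{3/2+o(1)}$ in the common-variance slippage configuration. In the slippage configuration, every balanced rule obeys the corresponding lower bound.

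Three questions remain open. The first is the exact order of $\log N$ for type A, which our bounds determine up to a factor $k^{o(1)}$ on the expensive runs. The second is the value of $k$ at which KVAS becomes more expensive than KVP. The third is whether the same bounds hold for the unknown variance procedure UVAS of [16], which our proofs do not cover.
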